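\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Training Loss Is Not Enough:\\ A Factor-$d$ Gap between SGD and Every Landscape-Based Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalization of stochastic gradient descent (SGD) is often attributed to a property of the minimum it finds, such as flatness, volume or norm. All such properties can be read off the training loss. We prove that the training loss lacks information that SGD uses. Consider a convex population loss in dimension $d$ with stochastic gradients of bounded second moment, where one pass of SGD reaches excess risk $\varepsilon$ with $O(1/\varepsilon^2)$ samples. The best estimator that sees the entire training loss function, but not the individual samples, needs $d/\varepsilon^2$ samples up to a factor $\log d$, however much computation it uses. Gradient descent with isotropic noise attains this rate. The same factor $d$ appears under strong convexity. With $p$ bounded moments, constant accuracy takes $d^{p/(2p-2)}$ samples up to logarithms. We also give problems with sub-Gaussian noise on which every such estimator fails, while multi-pass SGD and penalizing the trace of the gradient covariance both succeed. Related separations hold for bounded smooth losses and for diagonal linear networks.
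\end{abstract}

\section{Introduction}

\subsection{Background}

A non-convex training loss can have many minima with very different test performance, and SGD often finds better ones than full-batch gradient descent (GD). The usual explanations name a geometric feature that makes a minimum good, most often flatness \citep{keskar}, and argue that SGD favors it. If such an explanation were complete, then someone who could inspect the whole training loss could do as well as SGD.

\citet{lan} suggest a different account. They view the variability of per-sample gradients as a bootstrap signal that tells SGD which minima are accidents of the sample. In their two-dimensional experiment, SGD passes over a spurious minimum that is both deeper and wider than the good one. It outperforms GD as well as NoisyGD, which is GD with data-independent Gaussian noise. That experiment leaves open whether a better reading of the same landscape would have worked. We therefore ask how many samples are lost when a learner sees the average of the losses in place of the losses themselves.

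\subsection{Our Contributions}

Call an estimator \emph{landscape-based} if it depends on the data only through the training loss function. Our results are as follows.
\begin{itemize}
\item Under the classical assumptions for SGD, every landscape-based estimator needs $\Omega(d/\log d)$ times as many samples as SGD (Theorem~\ref{thm:lower}). Earlier separations concern particular algorithms, regularized risk minimization, or a limited number of gradient queries. This one is information-theoretic.
\item The bound is tight up to the logarithm, and NoisyGD attains it (Theorem~\ref{thm:upper}). Thus, in the worst case, no use of curvature or global geometry is substantially better than adding isotropic noise. We also find the sample size needed for constant accuracy under every finite moment assumption.
\item On a version of the hard problems with sub-Gaussian noise, the gradient variability regularizer of \citet{lan} supplies the missing information (Theorem~\ref{thm:boot}). With a non-convex population loss, there are separations for uniformly bounded smooth losses (Theorem~\ref{thm:bounded}) and for least squares with a diagonal linear network (Theorem~\ref{thm:dln}).
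\end{itemize}

\subsection{Paper Outline}

Section~\ref{sec:prelim} defines the estimators and presents the example behind the lower bound. Section~\ref{sec:theory} states the main results, and Section~\ref{sec:nonconvex} treats non-convex population losses. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and open questions. All proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Training Loss and Landscape-Based Estimators}

Let $S=(z_1,\dots,z_N)$ be i.i.d.\ from a distribution $D$, and let $L(z;\theta)$ be continuously differentiable in $\theta\in\Theta$. The training loss, the population loss and the excess risk are
\[
L(S;\theta)=\frac1N\sum_{i=1}^NL(z_i;\theta),\qquad L(D;\theta)=\E_{z\sim D}L(z;\theta),\qquad \Ex(\theta)=L(D;\theta)-\min_\Theta L(D;\cdot).
\]
A \emph{landscape-based estimator} is any measurable, possibly randomized, map from the function $L(S;\cdot)$ to a point $\hat\theta\in\Theta$. It receives the exact function on all of $\Theta$, and it may know $N$ and the family of problems under consideration. Examples include GD, Newton's method, full-batch sharpness-aware minimization, Gibbs sampling, minimization of $L(S;\cdot)$ plus any fixed regularizer, and choosing the flattest or widest minimum.

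\subsection{SGD and NoisyGD}

Both algorithms iterate $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta_tG_t)$, where $\Pi_\Theta$ is the Euclidean projection. SGD takes $G_t=\nabla L(z_{j_t};\theta_t)$ for one sample index $j_t$. NoisyGD takes
\[
G_t=\nabla L(S;\theta_t)+\omega_t,\qquad \omega_t\sim\mathcal N(0,I_d/d)\ \text{independent}.
\]
NoisyGD is landscape-based, and SGD is not.

\subsection{Gradient Variability}

The trace of the empirical gradient covariance is
\[
\Gamma(\theta)=\frac1N\sum_{i=1}^N\|\nabla L(z_i;\theta)-\nabla L(S;\theta)\|^2 .
\]
The bootstrap estimate of the variance of $\nabla L(S;\theta)$ is $\Gamma(\theta)/N$. The first regularizer of \citet{lan} is $\lambda_1\Gamma$, which they obtain from the implicit regularizer of \citet{smith}.

\subsection{An Idealized Example}\label{sec:example}

The difficulty in hiding a convex problem is that $\nabla L(S;\theta)$ is accurate at any fixed $\theta$, and every accurate gradient says something about the minimizer. We use a problem with two stages. The learner must first find a direction $\mu$. Near $\mu$, the loss reveals a sign $s$. The training loss will show $\mu$ with a small error, and this error will make both signs equally plausible.

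Fix a smooth function $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,1/16]$ and to $0$ on $[1/4,\infty)$, and set $\chi(u)=\chi_0(\|u\|^2)$. Fix a smooth odd function $\phi:\R\to[-1,1]$ equal to $1$ on $[1/4,\infty)$. For small $\kappa,\delta>0$ and orthonormal $m,e\in\R^k$, define on $\R^k\times\R$
\begin{equation}\label{eq:f}
f_{m,e}(u,v)=\tfrac12\|u-m\|^2+\tfrac12v^2-\kappa\sin(v)\,\chi(u-m)\,\phi\bigl(\ip ue/\delta\bigr).
\end{equation}
The isometry $(u,v)\mapsto(u-2\ip ue e,-v)$ preserves $f_{m,e}$. Each minimum with $v>0$ therefore has a twin with $v<0$ of the same depth, Hessian spectrum, basin volume and norm.

Now fix a unit vector $\mu\in\R^k$ and a sign $s$. Draw $\xi$ uniformly from the unit vectors orthogonal to $\mu$, and put
\begin{equation}\label{eq:frame}
\gamma=\sqrt{1-\delta^2},\qquad m=\gamma\mu-\delta\xi,\qquad e=s(\delta\mu+\gamma\xi),\qquad F=F_{\mu,s}=\E_\xi f_{m,e}.
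\end{equation}
In high dimension, any fixed $u$ near $\mu$ is nearly orthogonal to $\xi$, so $\ip ue$ almost always has sign $s$. Averaging over $\xi$ erases one twin, and $F$ turns out to be strongly convex. A single function $f_{m,e}$ does not show which twin is erased.

\section{Theoretical Results}\label{sec:theory}

We first turn this example into a lower bound and show that NoisyGD matches it. We then show that gradient variability distinguishes the twins.

\subsection{Notations}

The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on the moment order $p$ below. For $\alpha\ge0$ and real $n>0$, let
\[
\varepsilon_\alpha(n)=\min\Bigl\{1,\ \frac1{\sqrt n},\ \frac1{\alpha n}\Bigr\}.
\]

\subsection{A Lower Bound for All Landscape-Based Estimators}

\begin{assumption}\label{a1}
$\Theta$ is the unit ball of $\R^d$, and $L(D;\cdot)$ is $\alpha$-strongly convex on $\Theta$, where $\alpha\in[0,1/12]$. The value $\alpha=0$ means convexity.
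\end{assumption}

\begin{assumption}\label{a2}
For a given $p\in[2,\infty)$ and every $\theta\in\Theta$, we have $\E\nabla L(z;\theta)=\nabla L(D;\theta)$ and $\E\|\nabla L(z;\theta)\|^p\le1$.
\end{assumption}

With $p=2$, these are the standard hypotheses in the analysis of SGD. The individual losses need not be convex. We use the following classical result \citep{nemirovski,lacoste}. Suppose that Assumption~\ref{a1} holds and that each $G_t$ is conditionally unbiased for $\nabla L(D;\theta_t)$, with conditional second moment at most $2$. Then, with step sizes and weights depending only on $\alpha$ and $T$, a weighted average $\bar\theta$ of $T$ iterates satisfies
\begin{equation}\label{eq:sgd}
\E\,\Ex(\bar\theta)\le C\varepsilon_\alpha(T).
\end{equation}
In particular, one pass of SGD attains $C\varepsilon_\alpha(N)$ in every dimension.

Let $\mathcal R_{\alpha,p}(N,d)$ be the infimum of all $\varepsilon$ such that some landscape-based estimator has $\Pr(\Ex(\hat\theta)>\varepsilon)\le1/6$ on every problem satisfying Assumptions~\ref{a1} and~\ref{a2}. To bound it, we need four properties of the example.

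\begin{lemma}\label{lem:mirror}
There are absolute constants $\kappa,\delta_0>0$ for which the following hold whenever $\delta\le\delta_0$ and $q:=2\exp(-(k-1)\delta^2/128)\le\delta^4$. Write $\Delta=\nabla f_{m,e}-\nabla F$.
\begin{enumerate}
\item[(a)] We have $\frac12I\preceq\nabla^2F\preceq\frac32I$ on $\R^{k+1}$. The minimizer satisfies $\|u^*\|\le3/2$ and $|v^*|\le1/2$. If $sv\le0$, then $F(u,v)-\min F\ge c$.
\item[(b)] Always $\|\Delta\|\le C/\delta$. At each fixed point, $\|\Delta\|\le C\delta$ with probability at least $1-q$.
\item[(c)] On $\Theta_0=\{\|u\|\le2,\ |v|\le1\}$, we have $|f_{m,e}-F|\le2\delta+2\|\Delta\|$ pointwise.
\item[(d)] If $\mu$ and $s$ are uniform and independent, then $(m,e)$ is independent of $s$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
For all $\alpha\in[0,1/12]$, $p\in[2,\infty)$, $d\ge C$ and $N\ge1$,
\[
\mathcal R_{\alpha,p}(N,d)\ \ge\ c\,\varepsilon_\alpha\!\left(\frac{N^{2-2/p}\log d}{d}\right).
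\]
The bound holds already for infinitely differentiable losses whose population loss has condition number at most $3$.
\end{theorem}

Theorem~\ref{thm:lower} is our main result, and it is proved in Appendix~\ref{app:lower}. For $p=2$, it says that the whole landscape of $N$ samples is worth no more than about $N\log d/d$ samples given to SGD. In the proof, the training loss is exactly a rescaled copy of~\eqref{eq:f} with constant probability, and the estimator must then guess $s$.

Some departure from convex Lipschitz sample losses is necessary. For those, risk minimization with a squared norm penalty is landscape-based and learns at a dimension-free rate \citep{ssss}.

\subsection{NoisyGD Matches the Lower Bound}

The next lemma shows that a factor $d$ is always enough to imitate a stochastic gradient method. It does not use convexity.

\begin{lemma}\label{lem:sim}
Under Assumption~\ref{a2}, compare $T$ steps of NoisyGD with the same recursion driven by $G_t=\nabla L(D;\theta_t)+\omega_t$. The total variation distance between the laws of the two trajectories is at most $\sqrt{dT/(4N)}$.
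\end{lemma}

\begin{theorem}\label{thm:upper}
Averaged NoisyGD, with suitable step sizes and number of steps, gives
\begin{align}
\mathcal R_{\alpha,2}(N,d)&\le C\,\varepsilon_\alpha(N/d),\label{eq:up2}\\
\mathcal R_{0,p}(N,d)&\le C\left(\frac{\sqrt{d\log(2N)}}{N^{1-1/p}}+\frac{d^{1/4}}{\sqrt N}\right).\label{eq:upp}
\end{align}
\end{theorem}

The proofs are in Appendices~\ref{app:sim} and~\ref{app:upper}. For $p=2$, the upper and lower bounds agree for all $N$ and $\alpha$, up to a factor $O(\log d)$ in the sample size. For $p>2$ and $\alpha=0$, they agree up to logarithms whenever $d\ge N^{2-4/p}$, after capping~\eqref{eq:upp} by the trivial bound $\Ex\le2$. This range includes the sample sizes at which the error first drops below a small constant. Table~\ref{tab} summarizes the result.

\begin{table}[h]
\caption{Samples for excess risk $\varepsilon\le c$, up to constants and logarithms.}\label{tab}
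\centering
\begin{tabular}{lcc}
\toprule
Setting & SGD & Best landscape-based estimator\\
\midrule
Convex, $p=2$ & $1/\varepsilon^2$ & $d/\varepsilon^2$\\
$\alpha$-strongly convex, $p=2$, $\varepsilon\le\alpha$ & $1/(\alpha\varepsilon)$ & $d/(\alpha\varepsilon)$\\
Convex, any $p\ge2$, constant $\varepsilon$ & $1$ & $d^{p/(2p-2)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Gradient Variability and Generalization}

The proof of Theorem~\ref{thm:lower} uses a rare type of sample. In a larger dimension, all samples can play the same role, the noise can be sub-Gaussian, and failure becomes almost certain. The same problems show what $\Gamma$ adds to the landscape.

\begin{theorem}\label{thm:boot}
For every $N$, there is a family of problems on a common compact convex set $\Theta\subset\R^d$ of diameter $O(1)$, with $d=O(N^4)$, such that for every $\theta\in\Theta$,
\[
\tfrac12I\preceq\nabla^2L(D;\theta)\preceq\tfrac32I,\qquad \E\exp\bigl(\|\nabla L(z;\theta)-\nabla L(D;\theta)\|^2\bigr)\le2,
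\]
and the following hold.
\begin{enumerate}
\item[(a)] Every landscape-based estimator has $\Ex(\hat\theta)\ge c$ with probability at least $1-Ce^{-cN}$ on some problem of the family.
\item[(b)] On every problem, projected SGD with step size $1$ has excess risk at most $C(4^{-T}+1/N)$ after $T$ steps. This holds for every initialization, every order of the samples and every number of passes.
\item[(c)] On every problem, with probability at least $1-Ce^{-cN}$, for all $\lambda_1>0$, every minimizer of $L(S;\cdot)+\lambda_1\Gamma$ over $\Theta$ has excess risk at most $C\bigl(\lambda_1+\frac1{\lambda_1N}\bigr)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:boot}. By (a), no penalty computed from the training loss can replace $\Gamma$ in (c). In particular, the trace of the gradient covariance cannot be treated in general as a stand-in for the trace of the Hessian.

\section{Non-Convex Population Losses}\label{sec:nonconvex}

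In this section, SGD samples from $S$ with replacement.

\subsection{Bounded Smooth Losses}

The sample losses above have large gradients on small random sets. If the population loss may be non-convex, a separation holds under uniform bounds.

\begin{theorem}\label{thm:bounded}
Let $d\ge C$ and $C\log d\le N\le cd$. There is a family of problems on the unit ball of $\R^d$ in which every sample loss is bounded by $C$, is $C$-Lipschitz and has a $C$-Lipschitz gradient, and the following hold.
\begin{enumerate}
\item[(a)] Every landscape-based estimator has $\Ex(\hat\theta)\ge1/16$ with probability at least $0.9$ on some problem of the family.
\item[(b)] On every problem, with probability at least $0.9$, projected SGD from the origin with step size $1$ has excess risk at most $C/d$ at all times $T\ge C\log d$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:bounded}. The upper limit on $N$ has the right order, because uniform convergence gives empirical risk minimization an excess risk of $O(\sqrt{d/N})$ for such losses.

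\subsection{Regression with Diagonal Linear Networks}

The last separation uses a standard architecture and loss, with no projection. As in the regression experiment of \citet{lan}, let $\theta=(\theta_a,\theta_b)\in\R^{2d}$, $\beta=\theta_a\odot\theta_b$ and $L((x,y);\theta)=\frac12(y-\ip\beta x)^2$.

The input is a category: $x$ is uniform on the standard basis of $\R^d$, with $d$ even. Let $N=dM$ for an integer $M$. Split the categories into pairs. In each pair, independently, choose one category uniformly to be \emph{real}, and call the other \emph{spurious}. A real category $j$ has an independent effect $\beta_j^*\sim\mathcal N(0,1)$ and labels $y=\beta^*_j$. A spurious category has $\beta^*_j=0$ and labels $y\sim\mathcal N(0,M)$. Thus real effects are as large as the sampling errors of spurious ones. Here $\Ex=\|\beta-\beta^*\|^2/(2d)$, and the zero predictor has expected excess risk $1/4$. Probabilities below include the draw of the problem.

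\begin{theorem}\label{thm:dln}
Let $d\to\infty$ with $\log^3d\le M\le d$.
\begin{enumerate}
\item[(a)] Every landscape-based estimator has $\E\,\Ex(\hat\theta)\ge1/8-o(1)$.
\item[(b)] With probability $1-o(1)$, SGD with step size $\eta=M^{-3/4}$, started at $\theta_a=\mathbf 1$ and $\theta_b=0$, satisfies $\beta_t\to\beta^*$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:dln}, exhibits the bootstrap mechanism directly. SGD drives a coefficient to zero when the mean of its labels is small compared with $\eta$ times their variance. Every global minimizer of the training loss fits all the spurious means.

\section{Related Work}\label{sec:related}

\paragraph{Solution sharpness perspective.}
\citet{dinh} show that reparameterization can change sharpness without changing predictions. \citet{schliserman} show that flat minima and sharpness-aware methods can generalize poorly on smooth convex problems. These objections concern particular geometric quantities, and they leave room for a better one. Our lower bound covers all of them at once. Empirically, \citet{geiping} match SGD with full-batch training that includes a penalty on mini-batch gradients. That penalty is not a function of the training loss, so their finding is consistent with ours.

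\paragraph{Stochastic convex optimization perspective.}
\citet{ssss} and \citet{feldman} show that empirical risk minimizers can fail where SGD succeeds. The random cones in Theorem~\ref{thm:bounded} adapt Feldman's packing construction. \citet{akl} separate SGD from GD. The closest results to ours are those of \citet{ackl} and \citet{sekhari}. The former bound the number of iterations of any full-batch first-order method, on problems that such a method can solve with more iterations. The latter allow non-convex samples with a convex population loss, as we do, and show that regularized risk minimization fails for every regularizer. Theorem~\ref{thm:lower} applies to every function of the training loss, and Theorem~\ref{thm:upper} shows that its dependence on $d$ is tight up to logarithms.

\paragraph{Algorithmic stability perspective.}
Our example uses the fact that a high-dimensional average is correlated with each of its terms. This is the fingerprinting idea from lower bounds in privacy and adaptive data analysis \citep{buv,hu}. The additional step here is an exact symmetry, which defeats an estimator that evaluates the loss everywhere. Our upper bounds use standard Gaussian changes of measure. The proof of~\eqref{eq:upp} borrows leave-one-out stability from \citet{fs} and per-sample filtering from \citet{fz}.

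\paragraph{Multiplicative noise perspective.}
Parameter-dependent noise is known to shrink coordinates of diagonal networks \citep{haochen,pillaud,andriushchenko}. The supermartingale in Theorem~\ref{thm:dln}(b) is a global, discrete-time instance of the stochastic collapse studied by \citet{chen}. What Theorem~\ref{thm:dln} adds is that this selection cannot be reproduced from the training loss.

\section{Conclusion}\label{sec:conclusion}

Averaging the sample losses discards information. Under the classical assumptions for SGD, the cost is a factor $d$ in sample size, up to a logarithm, and isotropic noise recovers essentially everything that remains. A general explanation of SGD's performance must therefore refer to the individual samples. These are worst-case statements, and they do not measure the cost on any particular dataset.

Two questions remain open. Gradient variability repairs the problems of Theorem~\ref{thm:boot}, but we do not know whether $L(S;\cdot)$ and $\Gamma$ together give a dimension-free rate on the whole class. We also do not know whether a separation holds when the population loss is convex and, at the same time, every sample loss is $O(1)$-Lipschitz.

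\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:mirror}}

\begin{proof}
Let $g_{m,s}$ be the function~\eqref{eq:f} with the factor $\phi(\ip ue/\delta)$ replaced by $s$. The first three derivatives of $\chi$ are bounded in operator norm independently of $k$. Choose $\kappa\le1/4$ so that $\|\nabla^2g_{m,s}-I\|\le1/4$ everywhere. Since $\|m-\mu\|\le2\delta$, for $j=1,2$ we have everywhere
\begin{equation}\label{eq:der}
\|\nabla^j(g_{m,s}-g_{\mu,s})\|\le C\delta,\qquad \|\nabla^j(f_{m,e}-g_{m,s})\|\le C\delta^{-j}.
\end{equation}

We claim that $f_{m,e}=g_{m,s}$ on the open set
\[
O_\xi=\{(u,v):\ \|u\|>2\ \text{ or }\ |\ip u\xi|<\delta/4\}.
\]
This is clear where $\chi(u-m)=0$. Elsewhere $\|u-m\|<1/2$, so $\|u\|<2$ and $\ip um>1/2$. By~\eqref{eq:frame}, $se=(\delta m+\xi)/\gamma$. Hence, at such a point of $O_\xi$,
\[
\frac{s\ip ue}{\delta}=\frac{\ip um+\ip u\xi/\delta}{\gamma}>\frac14 ,
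\]
and $\phi(\ip ue/\delta)=s$, which proves the claim.

For a unit vector $w$, concentration on the sphere gives $\Pr(|\ip w\xi|\ge t)\le2\exp(-(k-1)t^2/2)$. Taking $t=\delta/8$ shows that each fixed point lies in $O_\xi$ with probability at least $1-q$. Averaging~\eqref{eq:der} over $\xi$ now gives
\begin{equation}\label{eq:Fder}
\|\nabla^j(F-g_{\mu,s})\|\le C\delta+Cq\delta^{-2}\le C\delta,\qquad j=1,2 .
\end{equation}

(a) For small $\delta_0$, the Hessian bounds follow from~\eqref{eq:Fder}. The gradient of $g_{\mu,s}$ vanishes at $(\mu,sv_0)$, where $v_0=\kappa\cos v_0\in[\kappa/2,\kappa]$. By~\eqref{eq:Fder} and strong convexity, the minimizer of $F$ is within $C\delta\le\kappa/4$ of this point. This gives the bounds on $u^*$ and $v^*$, and also $sv^*\ge\kappa/4$. If $sv\le0$, then $F(u,v)-\min F\ge\frac14(v-v^*)^2\ge\kappa^2/64$.

(b) By~\eqref{eq:der} and~\eqref{eq:Fder}, $\|\Delta\|\le C/\delta$ everywhere and $\|\Delta\|\le C\delta$ on $O_\xi$.

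(c) Put $K(u)=\chi(u-m)\phi(\ip ue/\delta)$. Since $\|m\|=1$ and $\E m=\gamma\mu$,
\[
f_{m,e}-F=\delta\ip u\xi-\kappa\sin(v)(K-\E K),\qquad \partial_v(f_{m,e}-F)=-\kappa\cos(v)(K-\E K).
\]
Now use $\|u\|\le2$ and $|\tan v|\le2$.

(d) Given $s$, the pair $(\mu,\xi)$ is a uniformly random orthonormal pair. By~\eqref{eq:frame}, $(m,e)$ is obtained from it by a fixed orthogonal $2\times2$ matrix. It is therefore also uniform, for either value of $s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Take $k=d-1$ and $\delta^2=512p\log d/d$. For large $d$, we have $\delta\le\delta_0$ and $q\le d^{-p}\le\delta^{2p}\le\delta^4$. By Lemma~\ref{lem:mirror}(b), at every point,
\[
\E\|\Delta\|^p\le C^p(\delta^p+q\delta^{-p})\le2(C\delta)^p .
\]
Put $n=N^{2-2/p}\log d/d$ and $\alpha'=\max\{\alpha,\min\{1,n^{-1/2}\}/12\}\le1/12$.

For each $(\mu,s)$, define a problem as follows. A sample consists of $\xi$ and an independent Bernoulli variable $b$ of mean $1/N$. Its loss is
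\[
L(z;\theta)=2\alpha'\rho^2\,\bigl[F+Nb\,(f_{m,e}-F)\bigr](\theta/\rho),
\]
where $\rho\in(0,1/2]$ is chosen below. Formally, $z$ also records $(\mu,s)$, so that $L$ is a single known function and only $D$ varies.

The population loss is $2\alpha'\rho^2F(\theta/\rho)$. Its Hessian lies between $\alpha'I$ and $3\alpha'I$, and its minimizer lies in the unit ball. Hence Assumption~\ref{a1} holds, and $\|\nabla L(D;\theta)\|\le6\alpha'\le1/2$ on $\Theta$. The gradient noise is $2\alpha'\rho Nb\Delta$, and
\[
\bigl(\E\|2\alpha'\rho Nb\Delta\|^p\bigr)^{1/p}\le C\alpha'\rho N^{1-1/p}\delta\le C_1\alpha'\rho\sqrt n .
\]
With $\rho=\min\{1/2,\ 1/(2C_1\alpha'\sqrt n)\}$, Assumption~\ref{a2} holds as well.

Draw $\mu$ and $s$ uniformly. Let $A$ be the event that exactly one of the $N$ samples has $b=1$. Then $\Pr(A)=(1-1/N)^{N-1}>0.36$, and $A$ is independent of $\mu$, $s$ and the vectors $\xi$. On $A$, the copies of $F$ cancel:
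\[
L(S;\theta)=2\alpha'\rho^2f_{m,e}(\theta/\rho),
\]
where $(m,e)$ belongs to that sample. By Lemma~\ref{lem:mirror}(d), conditionally on $A$, the output $(\hat u,\hat v)$ of any landscape-based estimator is independent of $s$. Thus $\Pr(s\hat v\le0)>0.18>1/6$, and the same is true for some fixed $(\mu,s)$.

When $s\hat v\le0$, Lemma~\ref{lem:mirror}(a) gives
\[
\Ex(\hat\theta)\ge c\alpha'\rho^2\ge c\min\{\alpha',1/(\alpha'n)\}.
\]
By definition, $\alpha'\ge\varepsilon_\alpha(n)/12$. Also, $1/(\alpha'n)$ equals $1/(\alpha n)$ if $\alpha'=\alpha$, and is at least $12/\sqrt n$ otherwise. In both cases it is at least $\varepsilon_\alpha(n)$, which completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

\begin{proof}
Let $P_S$ be the law of $(G_1,\dots,G_T)$ for NoisyGD given $S$. Let $Q$ be its law for the population recursion. The chain rule for relative entropy gives
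\[
\mathrm{KL}(Q\,\|\,P_S)=\frac d2\sum_{t=1}^T\E_Q\|\nabla L(S;\theta_t)-\nabla L(D;\theta_t)\|^2 .
\]
Under $Q$, the iterates do not depend on $S$. The expectation over $S$ is therefore at most $dT/(2N)$. Pinsker's and Jensen's inequalities complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
The population loss is $1$-Lipschitz, so $\Ex\le2$. Each bound is thus trivial when the number of steps $T$ chosen for it is zero.

For~\eqref{eq:up2}, take $T=\lfloor N/(36d)\rfloor$. The population recursion of Lemma~\ref{lem:sim} satisfies~\eqref{eq:sgd}. By Markov's inequality, its excess risk exceeds $12C\varepsilon_\alpha(T)$ with probability at most $1/12$. Passing to NoisyGD adds at most $1/12$ to this probability.

For~\eqref{eq:upp}, set
\[
H=(60N)^{1/p},\qquad a=\log(60N),\qquad T=\left\lfloor\min\left\{\frac N{\sqrt d},\ \frac{N^2}{adH^2}\right\}\right\rfloor .
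\]
Use the step size $\eta=T^{-1/2}$ and the uniform average $\bar\theta$ of $\theta_1,\dots,\theta_T$.

\emph{A filtered run.} For the analysis only, define
\[
g_{i,t}=\nabla L(z_i;\theta_t)\,\mathbf 1\Bigl\{\sum_{t'\le t}\|\nabla L(z_i;\theta_{t'})\|^2\le TH^2\Bigr\}.
\]
Let $P$ be the joint law of $S$ and $(G_t)$ when $G_t=\frac1N\sum_ig_{i,t}+\omega_t$. Let $Q_i$ be the law when the $i$th term is omitted from this sum. Put
\[
U_i^2=\frac1T\sum_t\|\nabla L(z_i;\theta_t)\|^2,\qquad W_i^2=\frac1T\sum_t\|g_{i,t}\|^2\le\min\{U_i^2,H^2\}.
\]
Under $Q_i$, the iterates are independent of $z_i$. Jensen's inequality then gives $\E_{Q_i}U_i^p\le1$.

Given $S$ and the past, the two Gaussian laws of $G_t$ differ by the shift $g_{i,t}/N$. Hence $\Lambda=dP/dQ_i=\exp(Z-V/2)$, where under $Q_i$ the variable $Z$ is a sum of conditionally centered Gaussian increments with predictable variances $V_t=d\|g_{i,t}\|^2/N^2$, and
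\[
V=\sum_tV_t=\frac{dT}{N^2}W_i^2\le\frac1a .
\]
Since $\exp(jZ-j^2V/2)$ has mean one, for $j\ge1$ we obtain
\begin{equation}\label{eq:mom}
\E_{Q_i}\Lambda^j\le\exp\bigl(j^2/(2a)\bigr).
\end{equation}
By H\"older's and Markov's inequalities,
\[
P(U_i>H)\le(\E_{Q_i}\Lambda^a)^{1/a}(60N)^{-1+1/a}\le\frac{\exp(3/2)}{60N}\le\frac1{12N}.
\]
With probability at least $11/12$, no term is ever filtered, and the filtered run coincides with NoisyGD.

\emph{Its bias.} H\"older's inequality and~\eqref{eq:mom} give
\begin{equation}\label{eq:holder}
\E_{Q_i}[\Lambda^2W_i^2]\le H^{2/a}(\E_{Q_i}\Lambda^{2a})^{1/a}(\E_{Q_i}W_i^2)^{1-1/a}\le\exp(3).
\end{equation}
By Cauchy--Schwarz, this implies $\E_PW_i^2\le C$. Let $\Lambda_t$ be the likelihood ratio after $t$ steps. Since $\Lambda_t^2$ is a $Q_i$-submartingale and $V_t\le1$,
\[
\E_{Q_i}(\Lambda-1)^2=\sum_t\E_{Q_i}\bigl[\Lambda_{t-1}^2(\exp(V_t)-1)\bigr]\le2\,\E_{Q_i}[\Lambda^2V]\le\frac{CdT}{N^2},
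\]
where the last step is~\eqref{eq:holder}.

Let $\theta^*$ minimize the population loss, and put
\[
X_i=\frac1T\sum_t\ip{\nabla L(D;\theta_t)-g_{i,t}}{\theta_t-\theta^*}.
\]
Then $|X_i|\le2(1+W_i)$, so $\E_{Q_i}X_i^2\le16$. In $\E_{Q_i}X_i$, we may replace $\nabla L(D;\theta_t)$ by $\nabla L(z_i;\theta_t)$. This gives $\E_{Q_i}X_i\le2\E_{Q_i}[U_i\mathbf 1\{U_i>H\}]\le2H^{1-p}$. Therefore
\[
\E_PX_i=\E_{Q_i}X_i+\E_{Q_i}[(\Lambda-1)X_i]\le2N^{1/p-1}+C\sqrt{dT}/N .
\]

\emph{Its risk.} Expanding $\|\theta_{t+1}-\theta^*\|^2$ gives the usual inequality
\[
\sum_t\ip{G_t}{\theta_t-\theta^*}\le\frac2\eta+\frac\eta2\sum_t\|G_t\|^2 .
\]
Moreover, $\E_P\frac1T\sum_t\|G_t\|^2\le1+\frac1N\sum_i\E_PW_i^2\le C$. By convexity,
\[
\E_P\,\Ex(\bar\theta)\le\frac1N\sum_i\E_PX_i+\frac1T\sum_t\E_P\ip{G_t}{\theta_t-\theta^*}\le C\Bigl(N^{1/p-1}+\frac{\sqrt{dT}}N+\frac1{\sqrt T}\Bigr).
\]
With our choice of $T$, this is at most the right side of~\eqref{eq:upp}. Markov's inequality at level $1/12$ and the coupling with NoisyGD complete the proof.
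\end{proof}

\subsection{Proof of Theorem~\ref{thm:boot}}\label{app:boot}

\begin{proof}
We use $N$ copies of the example, with parameters $(\mu_b,s_b)$ and functions $F_b$, for $b=1,\dots,N$. Write $\theta=(\vartheta_1,\dots,\vartheta_N)/\sqrt N$, and let $\Theta$ be the set where every $\vartheta_b\in\Theta_0$. A sample picks a block $b$ uniformly and draws $(m,e)$ from~\eqref{eq:frame} with parameters $(\mu_b,s_b)$. Its loss is
\[
L(z;\theta)=\frac1N\sum_{b'=1}^NF_{b'}(\vartheta_{b'})+(f_{m,e}-F_b)(\vartheta_b).
\]
The first term is the population loss. By Lemma~\ref{lem:mirror}(a), it has the stated Hessian, and its unconstrained minimizer $\theta^*$ lies in $\Theta$.

The gradient noise has norm $\sqrt N\|\Delta\|$. Take $\delta=\delta_1/\sqrt N$ with $\delta_1$ a small absolute constant. By Lemma~\ref{lem:mirror}(b), this norm is always at most $C_2N$ for an absolute constant $C_2$, and it is at most $1/2$ with probability at least $1-q$. Choose $k=O(N^3)$ so that $q\le\min\{\delta^4,\frac12\exp(-C_2^2N^2)\}$. The exponential moment is then at most $\exp(1/4)+1/2\le2$.

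(a) Draw all the $(\mu_b,s_b)$ independently and uniformly. Call a block \emph{single} if exactly one sample picks it. The expected number of single blocks exceeds $0.36N$. By the bounded differences inequality, there are at least $N/4$ with probability $1-Ce^{-cN}$.

A single block contributes exactly $f_{m,e}(\vartheta_b)/N$ to $L(S;\theta)$. Condition on the blocks picked, on $(m,e)$ in each single block, on all variables in the other blocks, and on the estimator's randomness. This determines $\hat\theta$. By Lemma~\ref{lem:mirror}(d), the signs of the single blocks remain independent and uniform. By Hoeffding's inequality, with probability $1-Ce^{-cN}$, at least $N/16$ blocks have $s_b\hat v_b\le0$. Each of them adds $c/N$ to the excess risk. The same probability bound then holds for some fixed choice of parameters.

(b) The projection acts separately on each block. In every block except the one picked by the current sample, the update is $\vartheta_b\mapsto\Pi_{\Theta_0}(\vartheta_b-\nabla F_b(\vartheta_b))$. This map is $\frac12$-Lipschitz and fixes the minimizer of $F_b$. The remaining block stays in $\Theta_0$, whose squared diameter is $20$. Hence
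\[
\|\theta_{t+1}-\theta^*\|^2\le\tfrac14\|\theta_t-\theta^*\|^2+20/N .
\]
Iterate this inequality and use $\Ex(\theta)\le\frac34\|\theta-\theta^*\|^2$.

(c) Let $\Delta_i(\theta)$ denote $\Delta$ for sample $i$, evaluated in its block. With probability $1-Ce^{-cN}$, no block is picked more than $N/2$ times, and $\|\Delta_i(\theta^*)\|\le C\delta$ for all $i$. Different blocks are orthogonal, so $\|\sum_i\Delta_i\|^2\le\frac N2\sum_i\|\Delta_i\|^2$ on this event. Consequently,
\[
\frac12\sum_i\|\Delta_i\|^2\ \le\ \Gamma=\sum_i\|\Delta_i\|^2-\frac1N\Bigl\|\sum_i\Delta_i\Bigr\|^2\ \le\ \sum_i\|\Delta_i\|^2 .
\]
Lemma~\ref{lem:mirror}(c) gives $|L(S;\theta)-L(D;\theta)|\le2\delta+\frac2N\sum_i\|\Delta_i(\theta)\|$. Thus, for every $\theta\in\Theta$,
\[
L(S;\theta)+\lambda_1\Gamma(\theta)\ge L(D;\theta)-2\delta+\sum_i\Bigl(\frac{\lambda_1}2\|\Delta_i\|^2-\frac2N\|\Delta_i\|\Bigr)\ge L(D;\theta)-2\delta-\frac2{\lambda_1N}.
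\]
At $\theta^*$, the left side is at most $L(D;\theta^*)+C\delta+C\lambda_1N\delta^2$. Since $N\delta^2\le1$ and $2\delta\le\lambda_1+1/(\lambda_1N)$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}\label{app:bounded}

\begin{proof}
Take a set $\mathcal V$ of at least $\exp(c_0d)$ unit vectors with pairwise inner products at most $1/10$, where $c_0>0$ is absolute. For $\nu\in\mathcal V$, let
\[
h_\nu(\theta)=\ip\nu\theta-\tfrac34\|\theta\|,\qquad \psi_\nu=\max\{h_\nu,0\}^2 .
\]
The cones $\{h_\nu\ge0\}$ meet only at the origin, because $\|\nu+\nu'\|<3/2$ for $\nu\ne\nu'$. On its cone, $\nabla\psi_\nu=2h_\nu(\theta)(\nu-\frac34\theta/\|\theta\|)$, and the gradient is zero elsewhere and at the origin. It is therefore $C$-Lipschitz.

For $\nu^*\in\mathcal V$ and $r=d^{-4}$, define
\[
L(z;\theta)=-\ip{r\nu^*+b\xi}\theta-\sum_{\nu\in\mathcal V}\zeta_\nu\psi_\nu(\theta).
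\]
Here $b$ is Bernoulli with mean $5/N$, $\xi$ is uniform on $[-d^{-3/2},d^{-3/2}]^d$, $\zeta_{\nu^*}=1$, and the other $\zeta_\nu$ are uniform signs, all independent. The regularity claims follow from the disjointness of the cones. The population loss is $-r\ip{\nu^*}\theta-\psi_{\nu^*}(\theta)$, and its minimum is $-r-1/16$.

(a) Draw $\nu^*$ uniformly. The training loss is determined by the signs and by the vector $Nr\nu^*+\sum_ib_i\xi_i$. Except with probability $\exp(-5)$, some $b_i$ equals $1$. In that case, deleting the term $Nr\nu^*$ changes the joint law by at most $Nr\|\nu^*\|_1d^{3/2}/2\le1/(2d)$ in total variation.

After this deletion, the posterior of $\nu^*$ is uniform on the set $\mathcal U$ of vectors whose $N$ signs all equal $1$. Since $|\mathcal U|-1$ is binomial with parameters $|\mathcal V|-1$ and $2^{-N}$, we have $\E[1/|\mathcal U|]\le2^N/|\mathcal V|$. Hence
\[
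\Pr\bigl(h_{\nu^*}(\hat\theta)>0\bigr)\le\exp(-5)+\frac1{2d}+\frac{2^N}{|\mathcal V|}\le0.1 .
\]
Outside this event, the excess risk is at least $1/16$.

(b) Write $h_t=h_{\nu^*}(\theta_t)\le\|\theta_t\|/4$. While $h_t\ge0$, the next point before projection is
\[
\Bigl(1-\frac{3h_t}{2\|\theta_t\|}\Bigr)\theta_t+(2h_t+r)\nu^*+b\xi,
\]
where the first term is zero if $\theta_t=0$. The coefficient of $\theta_t$ is at least $5/8$, and the norm of the point is at most $1+h_t/2+2/d$. The function $h_{\nu^*}$ is superadditive and positively homogeneous. Therefore, whenever the numerator below is positive,
\begin{equation}\label{eq:h}
h_{t+1}\ge\frac{9h_t/8+r/4-2b/d}{1+h_t/2+2/d}.
\end{equation}
If $b=0$ at the initial steps, the first step gives $h\ge r/5$, and each later step multiplies $h$ by at least $1.05$ until it reaches $1/8$. This takes at most $T_0=O(\log d)$ steps. All of the first $T_0$ steps have $b=0$ with probability at least $1-5T_0/N\ge0.9$.

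Once $h_t\ge1/8$, inequality~\eqref{eq:h} gives, for every sample,
\[
\tfrac14-h_{t+1}\le\tfrac{16}{17}\bigl(\tfrac14-h_t\bigr)+3/d .
\]
So $h_t$ stays at least $1/8$, and after $O(\log d)$ further steps it stays at least $1/4-C/d$. Finally, $\Ex(\theta_t)\le1/16-h_t^2+2r\le C/d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dln}}\label{app:dln}

\begin{proof}
Let $n_j$ and $\bar y_j$ be the sample count and the label mean of category $j$. The counts are independent of the problem. With probability $1-o(1)$, they all satisfy $|n_j-M|\le C\sqrt{M\log d}$. We condition on such counts.

(a) Let $B$ be the total within-category sum of squares. Then
\[
2N\,L(S;\theta)=B+\sum_jn_j(\bar y_j-\beta_j)^2,
\]
so the estimator depends only on the means and $B$. Consider one pair $\{j,j'\}$, and reveal which category is real in every other pair.

If $j$ is real, then $\bar y_j\sim\mathcal N(0,1)$, $\bar y_{j'}\sim\mathcal N(0,M/n_{j'})$ and $B/M\sim\chi^2_{\ell+n_{j'}-1}$. Here $\ell\ge dM/4$ counts the degrees of freedom from the other pairs. These variables and the other means are independent. If $j'$ is real, the same holds with the indices exchanged.

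A $\chi^2_\ell$ density is unimodal with maximum $O(\ell^{-1/2})$. Adding an independent $\chi^2_t$ variable therefore changes it by $O(t/\sqrt\ell)$ in total variation. It follows that the two alternatives, with densities $\pi_1$ and $\pi_2$, are at total variation distance $o(1)$.

At any given observation, the squared errors of $\hat\beta$ on this pair under the two alternatives sum to
\[
(\hat\beta_j-\bar y_j)^2+\hat\beta_{j'}^2+\hat\beta_j^2+(\hat\beta_{j'}-\bar y_{j'})^2\ge\tfrac12(\bar y_j^2+\bar y_{j'}^2).
\]
The expected squared error on the pair is thus at least $\frac14\int(\bar y_j^2+\bar y_{j'}^2)\min\{\pi_1,\pi_2\}$. The means have bounded fourth moments, so this is $\frac12-o(1)$. Summing over the $d/2$ pairs and dividing by $2d$ proves (a).

(b) By Gaussian concentration, with probability $1-o(1)$, all labels are bounded by $Y=C\sqrt{M\log d}\ge1$, and every spurious category has $|\bar y_j|\le C\sqrt{\log d}$ and empirical label variance at least $M/2$. Since $M\ge\log^3d$, for large $d$ this implies
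\[
5\eta Y\le\tfrac14,\qquad |\bar y_j|\le\eta M/24\quad\text{for spurious }j .
\]
Each category is visited infinitely often, and its parameters change only at these visits. Fix a category $j$, and put $w_\pm=(\theta_{a,j}\pm\theta_{b,j})/2$. Then $\beta_j=w_+^2-w_-^2$, and initially $w_\pm=1/2$. With residual $r=y-\beta_j$, the update is
\[
w_\pm\leftarrow w_\pm(1\pm\eta r).
\]

We first show by induction that $w_\pm>0$, $w_+w_-\le1/4$ and $w_\pm^2\le2(Y+1)$. These bounds imply $|r|\le5Y$ and $w_+^2+w_-^2\le5Y$, so $|\eta r|\le1/4$. Hence positivity is preserved, and the product does not increase. If $w_+^2\ge Y+1$, then $w_-^2\le1/4$ and $r\le0$, so $w_+$ does not increase. Otherwise, $w_+^2$ grows by a factor at most $25/16$ and stays below $2(Y+1)$. The argument for $w_-$ is symmetric.

For a real category, a visit multiplies the residual by
\[
1-2\eta(w_+^2+w_-^2)-\eta^2r\beta_j\ \in\ \bigl[0,\ 1-\tfrac74\eta(w_+^2+w_-^2)\bigr].
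\]
The residual keeps its sign, so one of $w_\pm$ never decreases, and $w_+^2+w_-^2\ge1/4$. Thus the residual tends to zero.

For a spurious category, put $\Psi=\sqrt{w_+}+\sqrt{w_-}$. We use $\sqrt{1+t}\le1+t/2-t^2/12$ for $|t|\le1/4$. Averaging over the label drawn at a visit gives
\[
\E[\Psi_{\rm new}\mid w_\pm]\le\Psi+\frac\eta2(\bar y_j-\beta_j)(\sqrt{w_+}-\sqrt{w_-})-\frac{\eta^2M}{24}\Psi\le\Bigl(1-\frac{\eta^2M}{48}\Bigr)\Psi ,
\]
because $\beta_j$ has the sign of $\sqrt{w_+}-\sqrt{w_-}$. Therefore $\Psi\to0$, and hence $\beta_j\to0$, almost surely.
\end{proof}

\end{document}
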